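\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xopt}{\widetilde{\mathbf{x}}^*}

\begin{document}

\title{A Short Proof of Exact Convergence for\\ Quantized Decentralized Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the minimization of a sum of $n$ smooth, strongly convex functions by networked agents that can exchange only quantized copies of their variables. Reisizadeh, Mokhtari, Hassani and Pedarsani proved that $T$ iterations of their Quantized Decentralized Gradient Descent (QDGD) method give mean squared error $\mathcal{O}(T^{-\delta})$, for any $\delta\in(0,1/2)$. We prove this theorem with one scalar recursion. The iterates are compared with an explicit shift of the optimum, which removes the need to locate a fixed point or to track a consensus error. The only facts used about the objectives are their quadratic upper and lower bounds. The argument covers both classes of quantizers in the original paper, and its constants are explicit and no larger than the original ones.
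\end{abstract}

\section{Introduction}

In many problems of estimation, control and learning, the objective is a sum of terms held by different agents of a network. Decentralized gradient descent (DGD) \cite{nedic,yuan} solves such problems by combining local gradient steps with averaging between neighbors. When bandwidth is scarce the messages must be quantized, and the resulting noise persists at the optimum. Reisizadeh, Mokhtari, Hassani and Pedarsani \cite{qdgd} showed that a damped form of DGD, called QDGD, nevertheless achieves vanishing error.

Their proof views QDGD as stochastic gradient descent on a quadratic penalty function. It first shows that the iterates approach the minimizer of the penalty, which is the fixed point of the noiseless iteration. It then bounds the distance from that point to the optimum. This second step is the harder one: it runs an auxiliary DGD sequence and invokes the convergence theory of Yuan, Ling and Yin \cite[Corollary 9]{yuan}.

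Later analyses follow two routes. Choi and Lee \cite{choi} study QDGD under weaker convexity assumptions, using coupled recursions for the network average and the consensus error together with a boundedness induction. The other route keeps the fixed point and estimates its bias directly. Such estimates are given by Michelusi \cite{michelusi}, and by Vogels, Hendrikx and Jaggi \cite{vogels}, who use Bregman divergences and differentiate the fixed point with respect to the step-size. The simplest earlier treatment that we know is that of Larsson and Michelusi \cite{larsson}, which covers many variants of DGD and can be specialized to QDGD. It combines a mean Hessian theorem, a theorem on noisy contractions, and a separate bound on the bias of the fixed point. Versini, Mangold and Dieuleveut \cite{versini} build on that bound to expand the fixed point to first order.

Our contribution is a proof of the main theorem of \cite{qdgd} in which the bias estimate disappears as a separate step. We shift the optimum by an explicit vector and complete the square in the penalty function. Up to a constant, the penalty becomes a sum of two nonnegative terms. At the shifted point, one of them is zero and the other is cubic in the gradient step-size. The textbook inequality for one gradient step, applied to that point, then controls the initial error, the bias and the noise together. No Hessian, fixed point, auxiliary sequence or external convergence result is used.

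The ingredients have precedents. The penalty interpretation comes from \cite{yuan,qdgd}. Correcting a quadratic penalty by a Lagrange multiplier goes back to the method of multipliers \cite{hestenes}, and optimal multipliers are used to analyze decentralized penalty methods in \cite{li}. Mishchenko, Khaled and Richt\'arik \cite{mishchenko} analyze random reshuffling by comparing the iterates with explicitly shifted optima at the price of a Bregman divergence; this is the closest precedent for our technique. An analogue of our shift appears as the disagreement term in the expansion of \cite{versini}. What we add is the observation that this point can replace the fixed point throughout the analysis.

\medskip\noindent
\textbf{Notation.} The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. We write $\otimes$ for the Kronecker product, $\bA^\dagger$ for the pseudoinverse of $\bA$, and $\mathbf{1}$ for the all-ones vector.

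\medskip\noindent
\textbf{Paper Organization.} Sections \ref{sec:problem} and \ref{sec:algorithm} recall the problem and the algorithm. Section \ref{sec:analysis} contains the convergence theorems, and Section \ref{sec:conclusion} concludes. The appendices prove two short lemmas and the extension to a second class of quantizers.

\section{Problem Formulation}\label{sec:problem}

There are $n\ge2$ nodes on a connected undirected graph, and node $i$ holds a smooth, strongly convex function $f_i:\R^p\to\R$. Each node seeks the point
\begin{equation}
\xopt=\operatorname*{arg\,min}_{\bx\in\R^p} f(\bx),\qquad f=\sum_{i=1}^n f_i .
\end{equation}
For a stacked vector $\bx=[\bx_1;\dots;\bx_n]\in\R^{np}$, let $F(\bx)=\sum_i f_i(\bx_i)$. We call $\bx$ a \emph{consensus vector} if all its blocks are equal. Put
\begin{equation}
\bx^*=[\xopt;\dots;\xopt],\qquad \bg=\nabla F(\bx^*).
\end{equation}
The blocks of $\bg$ sum to $\nabla f(\xopt)=0$. Hence $\bg$ is orthogonal to every consensus vector.

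\section{QDGD Algorithm}\label{sec:algorithm}

Let $W=[w_{ij}]$ be a weight matrix, with $w_{ij}=0$ for distinct nodes that are not neighbors, and let $W_D$ be its diagonal part. QDGD \cite{qdgd} starts from $\bx_{i,0}=0$. In round $t=0,\dots,T-1$, node $i$ broadcasts a randomly quantized vector $\bz_{i,t}=Q(\bx_{i,t})$ to its neighbors and computes
\begin{equation}
\bx_{i,t+1}=(1-\eps+\eps w_{ii})\bx_{i,t}+\eps\sum_{j\ne i}w_{ij}\bz_{j,t}-\alpha\eps\nabla f_i(\bx_{i,t}),
\end{equation}
with step-sizes $\eps,\alpha>0$. Its output is $\bx_{i,T}$. Stacking the nodes gives
\begin{equation}\label{eq:update}
\bx_{t+1}=\bx_t-\eps\big(\bA\bx_t+\alpha\nabla F(\bx_t)\big)+\eps\bxi_t,
\end{equation}
where
\begin{equation}\label{eq:noise}
\bA=(I-W)\otimes I_p,\qquad \bxi_t=\big((W-W_D)\otimes I_p\big)(\bz_t-\bx_t).
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

We work under the hypotheses of \cite{qdgd}.

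\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:convex}
Each $f_i$ is $\mu$-strongly convex with $\mu>0$: for all $\bx,\bx'\in\R^p$,
$\langle\nabla f_i(\bx)-\nabla f_i(\bx'),\bx-\bx'\rangle\ge\mu\|\bx-\bx'\|^2$.
\end{assumption}

\begin{assumption}\label{as:quant}
Every call to $Q$ uses fresh randomness. For each $\bx\in\R^p$, we have $\E\,Q(\bx)=\bx$ and $\E\|Q(\bx)-\bx\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:weights}
The matrix $W$ is symmetric, $\operatorname{null}(I-W)=\operatorname{span}(\mathbf{1})$, and the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $W$ lie in $[-1,1]$.
\end{assumption}

The eigenvalue condition is automatic for the doubly stochastic matrices of \cite{qdgd}. Define $f_i^*=\min f_i$ and
\begin{equation}
\kappa=\frac L\mu\ge1,\qquad \gamma=1-\lambda_2\in(0,2],\qquad \omega=\|W-W_D\|,\qquad D^2=2L\sum_{i=1}^n\big(f_i(0)-f_i^*\big).
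\end{equation}
The null space of the symmetric matrix $\bA$ consists of the consensus vectors, and its nonzero eigenvalues lie in $[\gamma,2]$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:weights} hold. Fix $\delta\in(0,1/2)$ and $c_1,c_2>0$, and run QDGD with $\eps=c_1T^{-3\delta/2}$ and $\alpha=c_2T^{-\delta/2}$. Then
\begin{equation}\label{eq:main}
\sum_{i=1}^n\E\|\bx_{i,T}-\xopt\|^2\le\left(\frac{2(1+\kappa)c_2^2D^2}{\gamma^2}+\frac{2c_1n\sigma^2\omega^2}{\mu c_2}\right)\frac1{T^\delta}
\end{equation}
whenever
\begin{equation}\label{eq:conditions}
\eps(2+\alpha L)\le1\qquad\text{and}\qquad \exp(-\eps\alpha\mu T)\le\frac{\alpha^2L^2}{4}.
\end{equation}
These conditions hold for all $T\ge T_0$, where $T_0$ depends only on $\delta,c_1,c_2,\mu$ and $L$.
\end{theorem}

Theorem 1 of \cite{qdgd} bounds the error of each single node by
\begin{equation}\label{eq:original}
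\mathcal{O}\left(\left(\frac{4nc_2^2D^2(3+2\kappa)^2}{(1-\beta)^2}+\frac{2c_1n\sigma^2\omega^2}{\mu c_2}\right)\frac1{T^\delta}\right),\qquad \beta=\max\{|\lambda_2|,|\lambda_n|\},
\end{equation}
beyond a threshold that may also depend on $\lambda_n$. Since $\gamma\ge1-\beta$, the bound \eqref{eq:main} implies \eqref{eq:original} with implied constant $1$. Its first term is smaller by a factor of at least $n\kappa$. We regard this as a by-product, since improved bias bounds for DGD are already known \cite{michelusi,vogels,larsson}.

\subsection{Proof of Theorem \ref{thm:main}}

We need two elementary inequalities. If $\phi$ is $m$-strongly convex and $\nabla\phi$ is $\ell$-Lipschitz, then
\begin{gather}
\frac m2\|\bu\|^2\le\phi(\bx+\bu)-\phi(\bx)-\langle\nabla\phi(\bx),\bu\rangle\le\frac\ell2\|\bu\|^2,\label{eq:quadratic}\\
\|\nabla\phi(\bx)\|^2\le2\ell\big(\phi(\bx)-\inf\phi\big).\label{eq:gradient}
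\end{gather}
The first holds because its middle expression equals $\int_0^1\langle\nabla\phi(\bx+s\bu)-\nabla\phi(\bx),\bu\rangle\,ds$. The second follows from the upper bound in \eqref{eq:quadratic} at $\bu=-\nabla\phi(\bx)/\ell$. Both apply to $f_i$ and to $F$ with $m=\mu$ and $\ell=L$.

Define the shifted optimum and its distance from $\bx^*$ by
\begin{equation}\label{eq:shift}
\by=\bx^*-\alpha\bA^\dagger\bg,\qquad r=\|\by-\bx^*\|\le\frac{\alpha\|\bg\|}{\gamma}.
\end{equation}
Because $\bx^*$ lies in the null space of $\bA$ and $\bg$ is orthogonal to that space, we have $\bA\by=-\alpha\bg$ and $\|\by\|^2=\|\bx^*\|^2+r^2$. Now set
\begin{equation}\label{eq:H}
H(\bx)=\frac12(\bx-\by)^\top\bA(\bx-\by)+\alpha\Big[F(\bx)-F(\bx^*)-\langle\bg,\bx-\bx^*\rangle\Big].
\end{equation}
This function satisfies
\begin{equation}\label{eq:properties}
\nabla H(\bx)=\bA\bx+\alpha\nabla F(\bx),\qquad H\ge0,\qquad H(\by)\le\frac{\alpha L}{2}r^2 .
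\end{equation}
The identity follows from $\bA\by=-\alpha\bg$. The two inequalities follow from $\bA\succeq0$ and from \eqref{eq:quadratic} applied to the bracket. By the identity, $H$ is $\alpha\mu$-strongly convex, $\nabla H$ is $(2+\alpha L)$-Lipschitz, and \eqref{eq:update} is a noisy gradient step on $H$.

Put $q=\eps\alpha\mu$, which lies in $(0,1)$ under the first condition in \eqref{eq:conditions}. The next lemma is the usual estimate for one gradient step, with $\by$ as the comparison point.

\begin{lemma}\label{lem:step}
If $\eps(2+\alpha L)\le1$, then for every $\bx\in\R^{np}$,
\begin{equation}
\|\bx-\eps\nabla H(\bx)-\by\|^2\le(1-q)\|\bx-\by\|^2+q\kappa r^2 .
\end{equation}
\end{lemma}
\begin{proof}
The three-line computation is in Appendix \ref{app:step}.
\end{proof}

The second lemma serves only to express the result in terms of $D$.

\begin{lemma}\label{lem:D}
We have $\|\bg\|^2+\mu L\|\bx^*\|^2\le D^2$.
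\end{lemma}
\begin{proof}
This is checked in Appendix \ref{app:D}.
\end{proof}

Let $e_t=\E\|\bx_t-\by\|^2$. Since $\E[\bxi_t\mid\bx_t]=0$, the update \eqref{eq:update} and Lemma \ref{lem:step} give
\begin{equation}\label{eq:recursion}
e_{t+1}\le(1-q)e_t+q\kappa r^2+\eps^2\,\E\|\bxi_t\|^2 .
\end{equation}
By \eqref{eq:noise} and Assumption \ref{as:quant}, $\E\|\bxi_t\|^2\le n\sigma^2\omega^2$. Therefore
\[
e_{t+1}-R\le(1-q)(e_t-R),\qquad R=\kappa r^2+\frac{\eps n\sigma^2\omega^2}{\alpha\mu}.
\]
Initially $e_0-R=\|\bx^*\|^2+r^2-R\le\|\bx^*\|^2$, so $e_T\le R+\exp(-qT)\|\bx^*\|^2$. It follows that
\begin{equation}\label{eq:finite}
\E\|\bx_T-\bx^*\|^2\le2e_T+2r^2\le2\exp(-qT)\|\bx^*\|^2+2(1+\kappa)r^2+\frac{2\eps n\sigma^2\omega^2}{\alpha\mu}.
\end{equation}

The second condition in \eqref{eq:conditions} and $\gamma\le2$ give $\exp(-qT)\le\kappa\mu L\alpha^2/\gamma^2$. By \eqref{eq:shift} and Lemma \ref{lem:D}, the first two terms on the right of \eqref{eq:finite} thus add up to at most
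\begin{equation}\label{eq:absorb}
\frac{2(1+\kappa)\alpha^2}{\gamma^2}\Big(\mu L\|\bx^*\|^2+\|\bg\|^2\Big)\le\frac{2(1+\kappa)\alpha^2D^2}{\gamma^2}.
\end{equation}
Substituting $\alpha^2=c_2^2T^{-\delta}$ and $\eps/\alpha=(c_1/c_2)T^{-\delta}$ yields \eqref{eq:main}.

Finally, the conditions \eqref{eq:conditions} read
\[
2c_1T^{-3\delta/2}+c_1c_2LT^{-2\delta}\le1,\qquad 4T^\delta\exp\big(-c_1c_2\mu T^{1-2\delta}\big)\le c_2^2L^2 .
\]
They involve only $\delta,c_1,c_2,\mu,L$ and $T$, and both left sides tend to zero because $0<\delta<1/2$. This proves Theorem \ref{thm:main}.\hfill$\square$

\begin{remark}
The shift is what produces the full rate. Comparing the iterates with $\bx^*$ would replace $H(\by)$, which is of order $\alpha^3$, by $H(\bx^*)=\frac12\alpha^2\bg^\top\bA^\dagger\bg$. The same recursion would then give only $\mathcal{O}(T^{-\delta/2})$.
\end{remark}

\begin{remark}
The second condition in \eqref{eq:conditions} is needed only to make the implied constant equal to $1$. Without it, \eqref{eq:finite} still holds, and so does \eqref{eq:main} after multiplying its right side by $\max\{1,4\exp(-qT)/(\alpha L)^2\}$, which is bounded in $T$. The first condition follows from the requirement $T^\delta\ge c_1(2+c_2L)^2/(c_2\mu)$ of \cite[Lemma 1]{qdgd}, because that requirement gives $\eps\le\alpha\mu/(2+c_2L)^2\le1/(2+\alpha L)$. Hence \eqref{eq:original} is also recovered from the particular threshold chosen in \cite{qdgd}.
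\end{remark}

\subsection{Extension to quantizers with input-dependent variance}

The second theorem of \cite{qdgd} allows the quantization error to grow with the input, as it does for random sparsification.

\begin{assumption}\label{as:relative}
Every call to $Q$ uses fresh randomness. For each $\bx\in\R^p$, we have $\E\,Q(\bx)=\bx$ and $\E\|Q(\bx)-\bx\|^2\le\eta^2\|\bx\|^2$.
\end{assumption}

This changes only the estimate of the last term in \eqref{eq:recursion}.

\begin{theorem}\label{thm:relative}
Let Assumptions \ref{as:smooth}, \ref{as:convex}, \ref{as:weights} and \ref{as:relative} hold, and choose the step-sizes as in Theorem \ref{thm:main}. There is $\widetilde T_0$, depending only on $\delta,c_1,c_2,\mu,L$ and $\eta\omega$, such that for all $T\ge\widetilde T_0$,
\begin{equation}\label{eq:relative}
\sum_{i=1}^n\E\|\bx_{i,T}-\xopt\|^2\le\left(\frac{4(1+\kappa)c_2^2D^2}{\gamma^2}+\frac{16c_1\eta^2\omega^2\big(f(0)-f(\xopt)\big)}{\mu^2c_2}\right)\frac1{T^\delta}.
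\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix \ref{app:relative}.
\end{proof}

The bound in \cite[Theorem 2]{qdgd} is \eqref{eq:original} with $\sigma^2$ replaced by $2\widetilde B^2\eta^2$, for a constant $\widetilde B^2\ge4(f(0)-f(\xopt))/\mu$. It follows from \eqref{eq:relative} term by term, again with implied constant $1$.

\section{Conclusion}\label{sec:conclusion}

We derived both convergence theorems for QDGD from the recursion \eqref{eq:recursion}. The proof rests on the fact that a gradient method can be compared with any point at which its objective is nearly minimal, and that $\bx^*-\alpha\bA^\dagger\nabla F(\bx^*)$ is such a point for the consensus penalty. Symmetry of $W$ and convexity of the local objectives are both used in \eqref{eq:properties}. It would be interesting to find an equally short argument for directed networks, or for the setting of \cite{choi}, where only the sum is assumed strongly convex.

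\appendices

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

Expand the square. Bound the inner product by the lower bound in \eqref{eq:quadratic} for $H$, and the squared gradient by \eqref{eq:gradient} together with $H\ge0$:
\begin{align*}
\|\bx-\eps\nabla H(\bx)-\by\|^2
&=\|\bx-\by\|^2+2\eps\langle\nabla H(\bx),\by-\bx\rangle+\eps^2\|\nabla H(\bx)\|^2\\
&\le(1-q)\|\bx-\by\|^2+2\eps\big(H(\by)-H(\bx)\big)+2\eps^2(2+\alpha L)H(\bx)\\
&\le(1-q)\|\bx-\by\|^2+2\eps H(\by).
\end{align*}
The last line uses $\eps(2+\alpha L)\le1$ and $H(\bx)\ge0$. By \eqref{eq:properties}, $2\eps H(\by)\le\eps\alpha Lr^2=q\kappa r^2$.\hfill$\square$

\section{Proof of Lemma \ref{lem:D}}\label{app:D}

Apply \eqref{eq:gradient} to each $f_i$ at $\xopt$. Apply \eqref{eq:quadratic} to $F$ at $\bx^*$ with $\bu=-\bx^*$, recalling that $\langle\bg,\bx^*\rangle=0$. These give
\begin{equation}\label{eq:two}
\|\bg\|^2\le2L\Big(f(\xopt)-\sum_{i=1}^nf_i^*\Big),\qquad \mu L\|\bx^*\|^2\le2L\big(f(0)-f(\xopt)\big).
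\end{equation}
The two right sides add up to $D^2$.\hfill$\square$

\section{Proof of Theorem \ref{thm:relative}}\label{app:relative}

Choose $\widetilde T_0$ so that every $T\ge\widetilde T_0$ satisfies
\[
\eps(2+\alpha L)\le1,\qquad \exp(-qT/2)\le\frac{\alpha^2L^2}{4},\qquad 4\eps\eta^2\omega^2\le\alpha\mu .
\]
The first two conditions hold eventually for the same reason as \eqref{eq:conditions}, and the third because $\eps/\alpha\to0$. Assumption \ref{as:relative} gives
\[
\E\|\bxi_t\|^2\le\eta^2\omega^2\,\E\|\bx_t\|^2\le2\eta^2\omega^2\big(e_t+\|\by\|^2\big)=2\eta^2\omega^2\big(e_t+r^2+\|\bx^*\|^2\big).
\]
Insert this in \eqref{eq:recursion} and use $2\eps^2\eta^2\omega^2\le q/2$ on the terms $e_t$ and $r^2$. By induction every $e_t$ is finite, and
\[
e_{t+1}-\widetilde R\le\Big(1-\frac q2\Big)(e_t-\widetilde R),\qquad \widetilde R=(2\kappa+1)r^2+\frac{4\eps\eta^2\omega^2\|\bx^*\|^2}{\alpha\mu}.
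\]
Since $e_0-\widetilde R\le\|\bx^*\|^2$, we obtain
\[
\E\|\bx_T-\bx^*\|^2\le2e_T+2r^2\le2\exp(-qT/2)\|\bx^*\|^2+4(1+\kappa)r^2+\frac{8\eps\eta^2\omega^2\|\bx^*\|^2}{\alpha\mu}.
\]
As in \eqref{eq:absorb}, the first two terms add up to at most $4(1+\kappa)\alpha^2D^2/\gamma^2$. In the third, \eqref{eq:two} gives $\|\bx^*\|^2\le2(f(0)-f(\xopt))/\mu$. Substituting the step-sizes proves \eqref{eq:relative}.\hfill$\square$

\end{document}
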